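# Strategic Counterparties and the Value of Private Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insider trades one Gaussian asset against noise traders, any number of large uninformed traders who internalize price impact, and price takers who may have private signals of their own. Utilities are exponential, noise demand has mean zero, endowments are Pareto optimal, and precisions are public. We characterize the populations of counterparties against which the insider's ex-ante utility in the linear equilibrium increases with her signal precision, for every level of her risk tolerance and of noise trading. The criterion is a bound on concentration. It holds if no large trader has more than $3/4$ of the counterparties' precision-adjusted risk tolerance, and it fails if one has more than $\sqrt3/2$. With a single large counterparty, $\sqrt3/2$ is the exact threshold. When the criterion fails and noise trading is heavy, some insider is strictly worse off with a signal than with none. Thus the monotonicity theorem of Anthropelos and Robertson needs the insider to be neither the only trader with market power nor the only one with information. Counterparties who are both large and informed are not covered.

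## Introduction

An investor who improves her information also changes the market in which she trades, because the other participants adjust their orders. In the competitive economy of Grossman and Stiglitz (1980), this can leave the informed worse off. Nezafat and Schroder (2023) find that information can have negative value in a market where all rational traders are strategic.

Anthropelos and Robertson (2024) study an intermediate market, in which one insider internalizes her price impact and everyone else is an uninformed price taker. They prove that her ex-ante utility always increases with the precision of her signal. They attribute this to her two privileges: she alone has market power, and she alone has information.

This explanation can be tested. A large informed fund usually trades against other large institutions, and against small investors who do their own research. We therefore ask: *against which counterparties does the theorem remain true?*

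### Methodology and Main Contributions

We keep the insider, the noise traders and the Pareto optimal endowments of Anthropelos and Robertson (2024). We replace their representative uninformed trader with two groups. The first consists of finitely many large uninformed traders, with arbitrary risk tolerances, who compete in demand schedules as in Kyle (1989). The second consists of price takers with conditionally independent signals, which may be more precise than the insider's.

Our main result, Theorem 3.1, is a dichotomy. Definition 2.1 gives an explicit condition on the counterparties alone, which we call *balance*. If it holds, the insider's utility strictly increases with her precision, whatever her risk tolerance and the amount of noise. If it fails, there is a risk tolerance for which, under heavy noise trading, some signal is worse than none.

Balance is a weak requirement (Theorem 3.3). Let $w$ be the largest share of the counterparties' risk tolerance held by one large trader, where a price taker's tolerance is scaled by one plus his precision. Balance holds if $w\le 3/4$ and fails if $w>\sqrt3/2$. If there is only one large counterparty, it holds exactly when $w\le\sqrt3/2$. For example, two equal strategic counterparties suffice for monotonicity, even if there are no price takers at all. So does any positive mass of price takers on its own, however well informed. On the other hand, the loss caused by one dominant counterparty can be arbitrarily large (Proposition 3.4).

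Behind these results is a local test that uses only the slopes of the submitted schedules (Theorem 3.2). It implies that the marginal value of precision is positive whenever no large counterparty supplies more than half of the depth that the insider faces.

To prove the test, we differentiate the market-clearing condition along the insider's indifference curve. We split the derivative into an information effect and a risk effect. The first is always favorable, and concentration controls the second. With uninformed price takers only, this gives a new proof of Theorem 3.2 of Anthropelos and Robertson (2024) that avoids their sixth-degree polynomial.

### Connection with the related literature

The closest negative result is that of Nezafat and Schroder (2023). Their zero-information equilibrium arises when noise trading is heavy and noise traders are sufficiently bullish or bearish. Here noise demand has mean zero. We show that in this case strategic behavior by uninformed counterparties does not by itself make information harmful, whereas a large enough inequality of size does. To our knowledge, neither the characterization nor the thresholds have appeared before.

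The ingredients of the model are standard. The trading game is that of Kyle (1989), and the price takers follow Hellwig (1980) and Admati (1985). Proposition 1.2, on existence and uniqueness, is included only to make the question well posed. The benchmark of Section 2 is the symmetric-information market with heterogeneous traders, as in Malamud and Rostek (2017), and the mutual reinforcement of price impacts is familiar from that literature. Anthropelos, Kardaras and Vichos (2020) study the strategic choice of demand elasticity under common information. That a commitment to aggressiveness can backfire under strategic complementarity goes back to Fudenberg and Tirole (1984).

Lou and Rahi (2023) study welfare with informed and uninformed strategic traders, but without noise traders. Kacperczyk, Nosal and Sundaresan (2024) study how market power affects price informativeness. Xiong and Yang (2023) compare secret and overt information acquisition. Ours is overt.

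### Structure of the paper

Section 1 presents the model and its equilibrium. Section 2 introduces the benchmark and defines balance. Section 3 states the results on utility, and Section 4 interprets them. Proofs are in Appendix A.

## 1. The Equilibrium

### Model and Uncertainty

There is one period, a riskless asset with price one, and a risky asset with payoff $X\sim N(0,1)$. Noise traders demand $Z_N\sim N(0,N)$, where $N=1/p_N$. All other traders have exponential utility and belong to one of three groups.

- The *insider* has risk tolerance $\alpha_I>0$. She observes $G=X+p_I^{-1/2}\mathcal E_I$, where $p_I=0$ means no signal.
- There are $n\ge0$ *large uninformed traders*, with risk tolerances $\alpha_1,\dots,\alpha_n>0$.
- There is a continuum of *price takers*. Trader $i$ has risk tolerance $\alpha(i)$ and observes $X+\tau(i)^{-1/2}\mathcal E_i$, with $\tau(i)\ge0$.

The errors are standard normal, and $X$, $Z_N$ and the errors are independent. As usual, the price takers' errors average out in their aggregate demand. All parameters are public. We set
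$$\alpha_0:=\int\alpha(i)\,di,\qquad \beta:=\int\alpha(i)\tau(i)\,di,$$
and assume both are finite. The case $\alpha_0=\beta=0$ means that there are no price takers. **Throughout, we assume $\alpha_0>0$ or $n\ge2$.** The model of Anthropelos and Robertson (2024) is the case $n=0$, $\beta=0$.

Endowments are Pareto optimal: a trader with tolerance $\alpha$ initially holds $\alpha\widehat\Pi$ shares. As in that paper, change measure with density proportional to $e^{-\widehat\Pi X}$, and add $\widehat\Pi$ to the payoff, the signals and the price. This reduces the model to $\widehat\Pi=0$ and changes certainty equivalents only by constants independent of $p_I$. We therefore take $\widehat\Pi=0$.

### Price-impact equilibrium

Each trader submits a demand schedule that depends on the price $p$ and on his or her signal. The price makes total demand, including $Z_N$, equal to zero. For linear schedules, let $-\mu_I$ and $-\mu_j$ be the price coefficients of the insider and of large trader $j$. Let $-M$ be that of total demand.

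**Definition 1.1.** A *linear equilibrium* is a profile of linear schedules with $M>\max\{0,\mu_I,\mu_1,\dots,\mu_n\}$ such that:

1. each price taker's demand is optimal given his signal and the price;
2. the schedules of the insider and of each large trader are optimal against the residual supply formed by the other schedules.

We call $s_I:=\mu_I/M$ and $s_j:=\mu_j/M$ the traders' *shares of market depth*.

We now reduce equilibrium to one equation. Write
$$\mathbb E[X|p]=\varphi p,\qquad \psi:=1-\varphi,\qquad V:=\operatorname{Var}(X|p).$$
Price taker $i$ demands $\alpha(i)$ times the sum of $-\psi p/V$ and $\tau(i)$ times the gap between his signal and $p$. In aggregate, the price takers demand
$$\beta(X-p)-\alpha_0\psi p/V. \tag{1}$$

Next, consider a strategic trader with tolerance $\alpha$ who faces the residual supply $p=\tilde p+\lambda\theta$. Suppose that, given $\tilde p$ and any signal, $X$ has mean $m$ and variance $v$. The optimal trade is
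$$\theta=\frac{m-\tilde p}{2\lambda+v/\alpha}=\frac{m-p}{\lambda+v/\alpha}. \tag{2}$$

The insider faces $p=\Lambda(\theta+Y)$, where $\Lambda:=1/(M-\mu_I)$ and $Y:=\beta X+Z_N$. Set
$$R:=\frac1{1+p_I+\beta^2/N},\quad S:=1-R,\quad r:=\frac R{\alpha_I},\quad C:=\Lambda+r,\quad K:=\Lambda+C.$$
Her posterior has mean $\widehat X=R(p_IG+\beta Y/N)$ and variance $R$. By (2),
$$\theta_I=\frac{\widehat X-\Lambda Y}K,\qquad p=\frac\Lambda K(\widehat X+CY). \tag{3}$$
The market signal $\widehat X+CY$ has variance $U:=S+2\beta C+(\beta^2+N)C^2$. Its covariance with $X$ is $J:=S+\beta C$. Hence
$$\varphi=\frac{KJ}{\Lambda U},\qquad V=1-\frac{J^2}U. \tag{4}$$
Substituting $Y=p/\Lambda-\theta_I$ in $C\theta_I=\widehat X-p$ gives her schedule, and with it
$$s_I=\frac{\Lambda-\beta R/N}K,\qquad e:=1-s_I=\frac{C+\beta R/N}K,\qquad M=\frac1{\Lambda e}. \tag{5}$$

For large trader $j$, the intercept $\tilde p$ is a positive multiple of $p$, and $\lambda=1/(M-\mu_j)$. Put $z_j:=\Lambda\mu_j=s_j/e$ and $\rho_j:=s_j/(1-s_j)$. Then (2) becomes
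$$z_j=\frac{\alpha_j\Lambda}V(\psi-\rho_j),\qquad \rho_j=\frac{ez_j}{1-ez_j}. \tag{6}$$
This has exactly one solution with $ez_j<1$, and the solution has the sign of $\psi$. We also set $z_0:=\alpha_0\Lambda\psi/V$ and $\rho_0:=0$. By (1), the counterparties' slopes add up to $1/\Lambda$ exactly when
$$\mathcal Z:=\beta\Lambda+\sum_{j=0}^nz_j=1. \tag{7}$$
Conversely, any $\Lambda>0$ that solves (7) defines a linear equilibrium through (1)–(6).

**Proposition 1.2.** For all $\alpha_I,p_N>0$ and $p_I\ge0$, there is exactly one linear equilibrium. It depends smoothly on $p_I$, and it satisfies $0<\psi\le1$, $\beta\Lambda<1$ and $s_I,s_1,\dots,s_n\in(0,1/2)$.

The insider's interim certainty equivalent is $(\widehat X-\Lambda Y)^2/(2K)$. Integrating gives her ex-ante certainty equivalent,
$$\mathrm{CE}(p_I)=\frac{\alpha_I}2\log\Big(1+\frac F{\alpha_I}\Big),\qquad F:=\frac{S-2\beta\Lambda+(\beta^2+N)\Lambda^2}K. \tag{8}$$

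## 2. A Benchmark Market

Define the price takers' *precision-adjusted risk tolerance*
$$\bar\alpha_0:=\alpha_0+\beta=\int\alpha(i)(1+\tau(i))\,di.$$
In the benchmark market nobody has a signal, and the price takers have total tolerance $\bar\alpha_0$. If market depth is $u>0$, large trader $j$ supplies the share $\sigma_j(u)\in(0,1/2)$ that solves
$$\frac{u\sigma_j}{\alpha_j}+\frac{\sigma_j}{1-\sigma_j}=1,\qquad\text{that is,}\qquad \sigma_j(u)=\frac{2\alpha_j}{u+2\alpha_j+\sqrt{u^2+4\alpha_j^2}}. \tag{9}$$
Together, the counterparties supply
$$\sigma(u):=\frac{\bar\alpha_0}u+\sum_{j=1}^n\sigma_j(u).$$
This function decreases strictly to zero, and $\sigma(0+)\ge1$. Let $\mathcal U:=\{u:1/2<\sigma(u)<1\}$, and put
$$f(s):=\frac{s^2}{s^2+(1-s)^2}.$$

**Definition 2.1.** The counterparties are *balanced* if
$$\sum_{j=1}^nf(\sigma_j(u))\le\sigma(u)^2\qquad\text{for all }u\in\mathcal U.$$

The condition involves only the proportions of $\bar\alpha_0,\alpha_1,\dots,\alpha_n$. Since $s^2\le f(s)\le 2s^2$, it is a bound on a Herfindahl-type index.

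For $u\in\mathcal U$, define
$$\bar r(u):=\frac{2\sigma(u)-1}{u\,\sigma(u)(1-\sigma(u))},\qquad \Psi(u):=\frac{1-\sigma(u)}{u\,\sigma(u)}.$$
The function $\bar r$ is a decreasing bijection from $\mathcal U$ onto $(0,\infty)$. The next result shows that the benchmark describes our market under heavy noise trading.

**Proposition 2.2.** Fix $\alpha_I$ and $p_I$, and let $u\in\mathcal U$ solve $\bar r(u)=1/(\alpha_I(1+p_I))$. Then $F/N\to\Psi(u)$ as $N\to\infty$. Moreover, the counterparties are balanced if and only if $\Psi$ is nondecreasing on $\mathcal U$.

## 3. Indirect Utility

### Utility and signal precision

All results in this section concern the model of Section 1 and its unique linear equilibrium.

**Theorem 3.1.** Fix the counterparties.

(a) If they are balanced, then $\mathrm{CE}'(p_I)>0$ for all $\alpha_I,p_N,p_I>0$.

(b) If they are not balanced, there exist $\alpha_I,p_I>0$ such that $\mathrm{CE}(p_I)<\mathrm{CE}(0)$ for all sufficiently small $p_N$.

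Part (a) rests on the following test, which applies to any counterparties, balanced or not.

**Theorem 3.2.** Let $p_I>0$. If the equilibrium shares of market depth satisfy
$$\sum_{j=1}^nf(s_j)\le(1-s_I)^2, \tag{10}$$
then $\mathrm{CE}'(p_I)>0$. Condition (10) holds in each of the following cases:

(i) $s_j\le(1-s_I)/2$ for every large trader $j$;

(ii) $s_I\le1-\sqrt3/2$.

Information can therefore hurt at the margin only if two things happen together. The insider must supply more than about $13\%$ of market depth, and a single rival must supply more than half of the rest.

### Concentration thresholds

Let
$$w:=\frac{\max_{1\le j\le n}\alpha_j}{\bar\alpha_0+\alpha_1+\dots+\alpha_n},$$
with $w:=0$ if $n=0$.

**Theorem 3.3.**

(a) If $w\le3/4$, the counterparties are balanced.

(b) If $w>\sqrt3/2$, they are not balanced.

(c) If $n=1$, they are balanced if and only if $w\le\sqrt3/2$.

(d) There is an unbalanced population with $n=2$ and $w<0.81$.

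By (c) and (d), $w$ alone does not decide the matter between $3/4$ and $\sqrt3/2$. There one must use Definition 2.1. Our last result measures the harm done by a dominant counterparty.

**Proposition 3.4.** Let $n=1$, $\bar\alpha_0=1$ and $\alpha_I=3/2$. As $\alpha_1\to\infty$,
$$\lim_{p_I\to\infty}\ \lim_{p_N\to0}\big(\mathrm{CE}(0)-\mathrm{CE}(p_I)\big)=\tfrac38\log\alpha_1+O(1).$$

## 4. Intuition and Predictions

A better signal does two things. It improves the insider's forecast, and it lowers her residual risk $r$, which makes her schedule more elastic.

The better forecast always helps her, even after accounting for what the counterparties learn from the price (Lemma A.1). The lower risk is the source of trouble. The insider earns part of her utility by absorbing noise orders. When her schedule becomes more elastic, every large rival has less price impact and shades his own schedule less. The market deepens, and the reward for absorbing noise falls.

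Price takers do not shade their schedules, so this feedback is absent in Anthropelos and Robertson (2024). It is weak among rivals of similar size, because each is already disciplined by the others. It is strong for a dominant rival, whose main competitor is the insider herself. Informing her then moves the two of them toward Bertrand competition.

This explains why the criterion can be read off a market without information. In the benchmark, $F=N\Psi(u)$, where $\bar r(u)=1/\alpha_I$. Theorem 3.1 and Proposition 2.2 therefore say that *information is always valuable exactly when greater risk tolerance never lowers the insider's average interim gain in the benchmark*.

The model thus predicts that publicly observed research always raises a large investor's gross utility, unless one dealer dominates the provision of liquidity. A merger among uninformed dealers can reverse the sign of its value without any change in total risk tolerance.

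We have not treated rivals who are both large and informed. Their trading intensities respond to the insider's precision, so equilibrium no longer reduces to (7). We do not know whether Theorem 3.1(a) extends to them with $\alpha_j$ replaced by its precision-adjusted value.

## Appendix A. Proofs

### A.1. Notation

Multiplying $Z_N$, all trades and all risk tolerances by one constant leaves prices, shares and $F/\alpha_I$ unchanged. In Sections A.1, A.2 and A.4 we use this freedom to assume $\beta^2+N=1$. Then $0<R\le N$. Put
$$T:=N-R,\qquad L:=\Lambda-\beta,\qquad B:=C+\beta,\qquad Q:=T+L^2,\qquad x:=\beta\Lambda.$$
Direct expansion gives
$$K=L+B,\qquad U=T+B^2,\qquad J=T+\beta B,\qquad F=Q/K,\qquad N=1-x+\beta L,$$
and
$$\psi=\frac{C(LB-T)}{\Lambda U},\qquad V=R+\frac{TC^2}U,\qquad LB-T=\Lambda C-S-\beta r. \tag{11}$$

When $\psi>0$, we have $0\le\rho_j<\psi$. Differentiating (6) gives, for $j=0,\dots,n$ with $z_j>0$,
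$$(\psi+\rho_j^2)\,d\log z_j=(\psi-\rho_j)\,d\log\frac{\Lambda\psi}V+\rho_j\,d\log\psi-\rho_j(1+\rho_j)\,d\log e. \tag{12}$$

Finally, with $v=1-2s$,
$$f(s)=\frac{2s^2}{1+v^2}=\frac12-\frac v{1+v^2}.$$
Hence $f$ is increasing and convex on $[0,1/2]$. Also $f(s)=\rho^2/(1+\rho^2)$ for $\rho=s/(1-s)$.

### A.2. Proofs from Section 1

*Proof of Proposition 1.2.* If $x\ge1$, then $L\ge N/\beta$, so $LB>N\ge T$ and $\psi>0$. If $\psi\le0$, then (7) forces $x\ge1$, which contradicts this. Thus every solution of (7) has $\psi>0$, and therefore $x<1$.

By (11), $\psi>0$ exactly when $\Lambda>\Lambda_*$, where $\Lambda_*\ge\beta$ is the larger root of $LB=T$. The first observation gives $\beta\Lambda_*<1$.

We show that $\partial_\Lambda\mathcal Z>0$ on $(\Lambda_*,\infty)$.

- The factors of $\varphi=(K/\Lambda)(J/U)$ are nonincreasing in $\Lambda$, since $\beta U-2BJ\le0$. So $\partial_\Lambda\psi\ge0$.
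- By (11),
$$\frac V{\Lambda\psi}=\frac R{\Lambda\psi}+\frac T{\Lambda-(S+\beta r)/C},$$
which has a negative derivative.
- The function $e=1/2+(r/2+\beta R/N)/K$ is decreasing.

The claim now follows from (12).

As $\Lambda\downarrow\Lambda_*$, we have $z_j\le\alpha_j\Lambda\psi/R\to0$, so $\mathcal Z\to\beta\Lambda_*<1$. As $\Lambda\to\infty$, we have $\psi\to1$ and $e\to1/2$. If $\alpha_0>0$, then $z_0\to\infty$. Otherwise (6) gives $\rho_j\to1$ and $z_j\to1$, so $\mathcal Z\to n\ge2$.

Hence (7) has exactly one solution, and it is smooth in $p_I$ by the implicit function theorem. The bounds on the shares follow from $0<\rho_j<\psi\le1$, from $e>1/2$, and from $Ks_I\ge L>0$. ∎

### A.3. Proofs from Section 2

*Proof of Proposition 2.2.* Here we use the original units. Fix $\Lambda>0$ and let $N\to\infty$. Then $r\to r_\infty:=1/(\alpha_I(1+p_I))$ and $U\to\infty$, while $J$ stays bounded. So $\psi,V\to1$, and
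$$e\to e_\infty:=\frac{\Lambda+r_\infty}{2\Lambda+r_\infty},\qquad M\to M_\infty:=\frac1\Lambda+\frac1{\Lambda+r_\infty}.$$
By (6) and (9), $\mathcal Z\to\sigma(M_\infty)/e_\infty$. This limit is continuous and strictly increasing in $\Lambda$, and it crosses $1$. Since $\mathcal Z$ is increasing for each $N$, the equilibrium $\Lambda$ converges to the crossing point.

At that point, write $u=M_\infty$. Then $\sigma(u)=e_\infty$, $\Lambda=1/(u\sigma(u))$ and $\Lambda/(2\Lambda+r_\infty)=1-\sigma(u)$. These relations give $r_\infty=\bar r(u)$ and
$$F/N\to\frac{\Lambda^2}{2\Lambda+r_\infty}=\Psi(u).$$

Next, differentiating (9) gives $-u\sigma_j'=\sigma_j-f(\sigma_j)$. Thus $-u\sigma'=\sigma-\sum_jf(\sigma_j)$, and
$$u\,(\log\Psi)'=\frac{\sigma^2-\sum_jf(\sigma_j)}{\sigma(1-\sigma)}.$$
This proves the second claim. ∎

### A.4. Proof of Theorem 3.2

At the equilibrium, set
$$\delta:=L-F=\frac{LB-T}K>0,\qquad c:=\frac{\alpha_I}{\alpha_I+F}=\frac R{R+Fr}\in(0,1).$$
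We will use the bounds
$$\delta<L\le\Lambda,\qquad F<L,\qquad \delta K\le\Lambda C,\qquad 0<1-x=N-\beta L.$$

**Reduction.** Regard $F$ and $\mathcal Z$ as functions of $(\Lambda,R)$. Then $F_\Lambda=2\delta/K$ and $F_R=-1/(cK)$. Let $\mathcal D$ be the derivative in the direction $d\Lambda=-\Lambda$, $dR=-2c\delta\Lambda$, along which $F$ is constant. Along the equilibrium curve $\mathcal Z=1$,
$$\frac{dF}{dR}=F_R-F_\Lambda\frac{\mathcal Z_R}{\mathcal Z_\Lambda}=\frac{\mathcal D\mathcal Z}{cK\Lambda\,\mathcal Z_\Lambda}.$$
Since $R$ decreases in $p_I$ and $\mathcal Z_\Lambda>0$, it suffices to prove $\mathcal D\mathcal Z<0$.

Now treat $(\Lambda,T,r)$ as independent variables, with $R=N-T$. Then $\mathcal D=c\mathcal D_1+(1-c)\mathcal D_2$, where
$$\mathcal D_1(\Lambda,T,r)=(-\Lambda,\ 2\delta\Lambda,\ 0),\qquad \mathcal D_2(\Lambda,T,r)=(-\Lambda,\ 0,\ -2\delta\Lambda/F).$$
These are the information effect and the risk effect. Each keeps $F$ constant.

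For $k=1,2$ and $0\le\rho<\psi$, define
$$\Theta_k(\rho):=-(\psi-\rho)\,\mathcal D_k\log\frac{\Lambda\psi}V-\rho\,\mathcal D_k\log\psi+\rho(1+\rho)\,\mathcal D_k\log e.$$
By (12),
$$-\mathcal D\mathcal Z=x+\sum_{j=0}^nz_j\,\frac{c\,\Theta_1(\rho_j)+(1-c)\,\Theta_2(\rho_j)}{\psi+\rho_j^2}. \tag{13}$$
We will transfer one term between the two effects. For this purpose set
$$\xi_1:=\frac{\beta Fr}{NKe},\qquad \xi_2:=\frac{\beta R}{NKe},\qquad\text{so that}\qquad c\,\xi_1=(1-c)\,\xi_2.$$

**Lemma A.1.** For $0\le\rho<\psi$,
$$\frac{\Theta_1(\rho)-\rho(1+\rho)\xi_1}{\psi+\rho^2}>-\frac x{1-x}.$$

*Proof.* Write $\partial:=\mathcal D_1/\Lambda$. Then $\partial$ maps each of $\Lambda,L,B,C,\delta$ to $-1$. Also $\partial K=-2$ and $\partial T=-\partial R=2\delta$. The quantity $A:=B-\delta=U/K$ satisfies $\partial A=0$. We bound the three terms of $\Theta_1$ separately.

*The term in $\psi$.* Since $\psi=C\delta/(\Lambda A)$,
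$$-\partial\log\psi=\frac1C+\frac1\delta-\frac1\Lambda>0. \tag{14}$$

*The term in $\Lambda\psi/V$.* Put
$$y:=\frac V{\Lambda\psi}=\frac{RA}{C\delta}+\frac{TC}{K\delta}=\frac{UV}{CK\delta}.$$
Using $2/K\ge1/C$,
$$\partial y=\frac{RA}{C\delta}\Big(\frac1C+\frac1\delta\Big)-\frac{2A}C+\frac{TC}{K\delta}\Big(\frac1\delta+\frac2K-\frac1C\Big)+\frac{2C}K\ \ge\ \frac y\delta-\frac{2(U-C^2)}{CK}.$$
We have $U-C^2=S+2\beta C\le1+2\beta C$ and $UV=RU+TC^2\ge NC^2$.

Let $a:=1-x$, $b:=\beta\delta$ and $k:=C/\delta$. Then $N\ge a+b$ and $k\ge K/\Lambda\ge2$. Therefore
$$CK\Big(\partial y+\frac{\beta y}{1-x}\Big)\ge\frac{k^2(a+b)^2}a-2-4\beta C.$$
The inequality $a/2+2b^2/a\ge2b$ gives $2(a+b)^2/a\ge3a/2+6b$. Since $k\ge2$ and $kb=\beta C$, the first term on the right is at least $3a+6\beta C$. Also $2=2a+2x\le2a+2\beta C$. So the right side is at least $a>0$, and
$$-\mathcal D_1\log\frac{\Lambda\psi}V=\Lambda\,\partial\log y>-\frac x{1-x}. \tag{15}$$

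*The term in $e$.* By (5),
$$K\,\partial s_I=2s_I-1+\frac{2\beta\delta}N\le\frac{2\beta\delta}N.$$
Since $Ke\ge C$,
$$\mathcal D_1\log e-\xi_1\ge-\frac{\beta(2\Lambda\delta+Fr)}{NC}.$$
We claim that $2\Lambda\delta+Fr\le\Lambda C$. If $F\le\delta$, the left side is at most $\delta K\le\Lambda C$. If $F>\delta$, then $2\delta<L\le\Lambda$ and $F<\Lambda$, so it is at most $\Lambda^2+\Lambda r=\Lambda C$. As $N\ge1-x$, we obtain
$$\mathcal D_1\log e-\xi_1\ge-\frac x{1-x}. \tag{16}$$

Combine (14)–(16), using $(\psi-\rho)+\rho(1+\rho)=\psi+\rho^2$. ∎

**Lemma A.2.** Let $h(\rho):=\rho(1+\rho)/(1+\rho^2)$. For $0\le\rho<\psi$,
$$\frac{\Theta_2(\rho)+\rho(1+\rho)\xi_2}{\psi+\rho^2}\ge1-\frac{h(\rho)}e.$$

*Proof.* Set
$$\zeta:=\frac\Lambda K,\qquad d:=T-\beta L,\qquad \nu:=1+\frac{2(LB-T)}Q=\frac{2LK}Q-1.$$
Then $\mathcal D_2C=\mathcal D_2B=-\Lambda\nu$ and $\mathcal D_2K=-2\Lambda L/F$.

*Step 1: reduction.* Since $Ks_I=L+\beta T/N$,
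$$\gamma:=\zeta-\mathcal D_2s_I=2\zeta\Big(1-\frac{Ls_I}F\Big)=\frac{2\zeta T}Q\Big(1-\frac{\beta L}N\Big)\ge\frac{2\zeta\,d^+}Q. \tag{17}$$
The inequality uses $T\le N$ and $\beta L\le N$.

As $e\xi_2=\zeta-s_I$, we have $\mathcal D_2\log e+\xi_2=(\gamma-s_I)/e$. Define
$$\Gamma(\rho):=(\psi-\rho)\,\mathcal D_2\log V-\mathcal D_2\psi.$$
Then
$$\Theta_2(\rho)+\rho(1+\rho)\xi_2=\psi+\rho^2+\Gamma(\rho)-\frac{\rho(1+\rho)(1-\gamma)}e.$$
Since $\psi+\rho^2=1+\rho^2-\varphi$, the lemma is equivalent to
$$\Gamma(\rho)+\frac{\rho(1+\rho)\gamma}e\ge\frac{\varphi\,h(\rho)}e.$$
Now $\gamma\ge0$ and $h(\rho)\le\rho(1+\rho)$. Also $h(\rho)\le m(\rho):=\min\{1,2\rho\}$. So it suffices to prove
$$\Gamma(\rho)\ge\frac{m(\rho)\,(\varphi-\gamma)^+}e. \tag{18}$$

*Step 2: two identities.* Let $\omega:=TC^2/(UV)=1-R/V$ and $\Delta:=(LB-T)/C$. Then $\psi=(C^2/U)(\Delta/\Lambda)$, and
$$\mathcal D_2\log\frac{C^2}U=-\frac{2\Lambda\nu J}{CU},\qquad \mathcal D_2\log V=\omega\,\mathcal D_2\log\frac{C^2}U,\qquad \mathcal D_2\Delta=-\frac{\Lambda B}C-\frac{\Lambda\nu d}{C^2}.$$
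Using $\Lambda B-C\Delta=J$, these give
$$U\,\Gamma(\rho)=\frac{CJ}\Lambda+\nu d+\frac{2\Lambda\nu J}C\big[\rho+(1-\omega)(\psi-\rho)\big]. \tag{19}$$

Next, $Q=\Lambda L+d$, so $\nu=2K/\Lambda-1-2Kd/(\Lambda Q)$. Using $C^2+2K\Lambda-\Lambda^2=K^2$ and $KJ=\varphi\Lambda U$, we get
$$H:=\frac{CJ}\Lambda+\frac{\Lambda\nu J}C=\frac{U\varphi K}C\Big(1-\frac{2\zeta d}Q\Big). \tag{20}$$

*Step 3: the case $d\ge0$.* By (19), $U\Gamma(\rho)\ge m(\rho)H\ge0$. By (20), (17) and $\varphi\le1$, we have $H\ge(UK/C)(\varphi-\gamma)$. Since $K/C\ge1/e$, (18) follows.

*Step 4: the case $d<0$.* Here $\beta>0$. We prove the stronger bound $\Gamma(\rho)\ge m(\rho)\varphi/e$. By (19), $\Gamma$ is nondecreasing in $\rho$. It therefore suffices to consider $0\le\rho\le\min\{\psi,1/2\}$, where $m(\rho)=2\rho$.

From $V\le N$ and $N\ge\beta L$,
$$1-\omega\ge\frac RN=1-\frac TN\ge\frac{|d|}{\beta L}. \tag{21}$$
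Thus $Ke\ge C+|d|/L=(LB-T)/L$. By (11), this gives
$$\frac1e\le\frac KC-\frac{K|d|}{\psi\Lambda U}.$$
Substituting in (20) and using (11) again,
$$H\ge\frac{U\varphi}e+\frac{\varphi|d|}\psi\Big(\frac K\Lambda+\frac{2(LB-T)}Q\Big)\ge\frac{U\varphi}e+\frac{\varphi\nu|d|}\psi.$$

Set
$$\kappa:=\frac{\Lambda J\psi}{C\beta L}=\frac{J(LB-T)}{\beta LU}.$$
Then (19) and (21) yield
$$U\,\Gamma(\rho)\ge\frac{2\rho\,U\varphi}e+\nu|d|\,g(\rho),\qquad g(\rho):=\frac{2\rho\varphi}\psi-1+2\kappa\Big(1-\frac\rho\psi\Big).$$
The function $g$ is affine, so we check that it is nonnegative at the endpoints.

- We have $LB-T\ge LC$, $C\ge\beta$ and $C\ge B/2$. So $\kappa\ge(T+BC)/(T+B^2)\ge1/2$, and $g(0)\ge0$.
- If $\psi\le1/2$, then $g(\psi)=2\varphi-1\ge0$.
- If $\psi>1/2$, then $g(1/2)=(2\psi-1)(\kappa-1)/\psi$. Expanding gives $\kappa-1=T(LC-J)/(\beta LU)$. The inequality $\psi>\varphi$ means $C(LB-T)>KJ$, and $K>B$, so $LC>J$. Hence $g(1/2)\ge0$.

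This proves (18). ∎

*Proof of Theorem 3.2.* Insert both lemmas into (13). The terms in $\xi_1$ and $\xi_2$ cancel. We have $\sum_{j=0}^nz_j=1-x>0$, $h(\rho_0)=0$, and $z_jh(\rho_j)=f(s_j)/e$ for $j\ge1$. Therefore
$$-\mathcal D\mathcal Z>(1-c)\Big(1-\frac1{e^2}\sum_{j=1}^nf(s_j)\Big).$$
Under (10) the right side is nonnegative, so $\mathrm{CE}'(p_I)>0$.

In case (i), $\sum_jf(s_j)\le2\sum_js_j^2\le e\sum_js_j\le e^2$.

In case (ii), use $s_j<1/2$, $\sum_js_j\le1-s_I$, and the fact that $f$ is increasing and convex with $f(0)=0$. These give
$$\sum_jf(s_j)\le f(\tfrac12)+f(\tfrac12-s_I)=1-\frac{2s_I}{1+4s_I^2}.$$
The right side is at most $(1-s_I)^2$ when $8s_I\le1+4s_I^2$, which holds for $s_I\le1-\sqrt3/2$. ∎

### A.5. Remaining proofs from Section 3

*Proof of Theorem 3.1.* (a) Choose $u\in\mathcal U$ with $\sigma(u)=e$, and write $\sigma_j=\sigma_j(u)$. By balance and Theorem 3.2, it suffices to show that
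$$\sum_jf(s_j)\le\sum_jf(\sigma_j). \tag{22}$$

First, $\Lambda J=\Lambda S+\beta\Lambda C\le K$, so (4) gives $\psi\le V$. Put $u':=VM/\psi$. By (6) and (7),
$$\frac{u's_j}{\alpha_j}=1-\frac{\rho_j}\psi,\qquad e-\sum_js_j=\frac\beta M+\frac{\alpha_0}{u'}\ge\frac{\bar\alpha_0}{u'}.$$
By (9), $s_j\le\sigma_j$ if and only if $us_j/\alpha_j\le1-\rho_j$.

If $u'\ge u$, this holds for every $j$, and (22) follows.

If $u'<u$, then $\sum_js_j\le e-\bar\alpha_0/u=\sum_j\sigma_j$. Moreover, $s_j\le\sigma_j$ if and only if
$$\rho_j\ge\rho^*:=\frac{u/u'-1}{u/(u'\psi)-1}\in(0,1].$$
Let $s^*:=\rho^*/(1+\rho^*)$. Then $\sigma_j-s_j$ and $s_j-s^*$ never have opposite signs. By convexity,
$$\sum_j\big(f(\sigma_j)-f(s_j)\big)\ge\sum_jf'(s_j)(\sigma_j-s_j)\ge f'(s^*)\sum_j(\sigma_j-s_j)\ge0.$$

(b) By Proposition 2.2, there are $u_1<u_2$ in $\mathcal U$ with $\Psi(u_1)>\Psi(u_2)$. Take $\alpha_I=1/\bar r(u_1)$ and $p_I=\bar r(u_1)/\bar r(u_2)-1>0$. By (8) and Proposition 2.2,
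$$\lim_{p_N\to0}\big(\mathrm{CE}(0)-\mathrm{CE}(p_I)\big)=\frac{\alpha_I}2\log\frac{\Psi(u_1)}{\Psi(u_2)}>0. \tag{23}$$
∎

*Proof of Theorem 3.3.* The case $n=0$ is trivial. Otherwise let $\alpha_1$ be the largest tolerance, so that $\sigma_1$ is the largest of the $\sigma_j$. By (9),
$$\alpha_j=u\,a(\sigma_j),\qquad a(s):=\frac{s(1-s)}{1-2s}.$$

(a) Fix $u\in\mathcal U$ and put $t:=\sigma-\sigma_1>0$. If $t\ge\sigma_1$, then $\sum_jf(\sigma_j)\le2\sigma_1\sigma\le\sigma^2$.

Suppose that $t<\sigma_1$. Convexity gives $\sum_{j\ge2}f(\sigma_j)\le f(t)$. The ratio $a(s)/s$ is increasing and at least one, so $\bar\alpha_0+\sum_{j\ge2}\alpha_j\le u\,a(t)$. Hence $w\le3/4$ implies $1\le a(\sigma_1)/a(t)\le3$.

Let $v_1:=1-2\sigma_1$, $v_2:=1-2t$ and $q:=v_1v_2$. Then $v_1+v_2<1$. Since $a=(1-v^2)/(4v)$,
$$\frac{(v_2-v_1)^2(1+q)^2}{q(1-v_1^2)(1-v_2^2)}=\frac{(a(\sigma_1)-a(t))^2}{a(\sigma_1)a(t)}\le\frac43.$$
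Also $(1+v_1)(1+v_2)\le2+q\le2(1+q)^2$. It follows that
$$(\sigma_1-t)^2=\tfrac14(v_2-v_1)^2\le\tfrac23\,q(1-v_1)(1-v_2).$$

On the other hand, $(1+v_1^2)(1+v_2^2)=(v_1+v_2)^2+(1-q)^2\le2$. By the inequality of arithmetic and geometric means,
$$v_1^2f(\sigma_1)+v_2^2f(t)\ge\frac{q(1-v_1)(1-v_2)}{\sqrt2}\ge(\sigma_1-t)^2.$$
Using $f(s)=2s^2-v^2f(s)$, we conclude that
$$\sigma^2-f(\sigma_1)-f(t)=v_1^2f(\sigma_1)+v_2^2f(t)-(\sigma_1-t)^2\ge0.$$

(b) Put $\vartheta:=(1-w)/w$ and $\rho:=\sigma_1/(1-\sigma_1)$. By (9), $\sigma_1=\alpha_1(1-\rho)/u$ and $\sigma_j\le\alpha_j/u$. Therefore
$$\sigma\le\sigma_1\Big(1+\frac\vartheta{1-\rho}\Big), \tag{24}$$
with equality if $n=1$.

Suppose $w>\sqrt3/2$, so that $\vartheta<2/\sqrt3-1$. Take $u$ with $\sigma(u)=1/2$. If $\rho\le1/\sqrt3$, then (24) gives
$$\sigma<\frac{\sqrt3-1}2\cdot\frac{\sqrt3+1}2=\frac12,$$
a contradiction. So $\rho>1/\sqrt3$, and $f(\sigma_1)>1/4=\sigma^2$. The strict inequality persists for slightly smaller $u$, and these lie in $\mathcal U$.

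(c) Let $n=1$, $\vartheta\ge2/\sqrt3-1$ and $u\in\mathcal U$. If $\rho\le1/\sqrt3$, then $f(\sigma_1)\le1/4<\sigma^2$. Otherwise, by equality in (24), the inequality $f(\sigma_1)\le\sigma^2$ is equivalent to
$$\vartheta\ge\ell(\rho):=(1-\rho)\Big(\frac{1+\rho}{\sqrt{1+\rho^2}}-1\Big).$$
We have $\ell(1/\sqrt3)=2/\sqrt3-1$. On $[1/\sqrt3,1]$,
$$\ell'(\rho)=1-\frac{1+\rho}{\sqrt{1+\rho^2}}+\frac{(1-\rho)^2}{(1+\rho^2)^{3/2}}\le-\frac{\sqrt3-1}2+\Big(1-\frac1{\sqrt3}\Big)^2<0.$$
So the counterparties are balanced. The converse is (b).

(d) Take no price takers, $\alpha_1=91/120$ and $\alpha_2=51/280$. Then $w=637/790<0.81$. At $u=1$ we have $\sigma_1=7/20$, $\sigma_2=3/20$ and $\sigma=1/2$, while
$$f(\sigma_1)+f(\sigma_2)=\frac{49}{218}+\frac9{298}>\frac14.$$
Again the inequality persists for slightly smaller $u$. ∎

*Proof of Proposition 3.4.* By Proposition 2.2, the inner limit is $\frac34\log(\Psi(u_1)/\Psi(u_2))$, as in (23). Here $\bar r(u_1)=2/3$ and $\bar r(u_2)=2/(3(1+p_I))$.

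As $p_I\to\infty$, $u_2$ tends to the root $\bar u$ of $\sigma(\bar u)=1/2$. By (9), $\bar u^2=8\alpha_1+4$, and $\Psi(u_2)\to1/\bar u$.

As $\alpha_1\to\infty$, $\sigma(u)\to1/2+1/u$ locally uniformly, so $\bar r(u)\to8/(u^2-4)$ for $u>2$. Hence $u_1\to4$ and $\Psi(u_1)\to1/12$. The iterated limit is therefore
$$\tfrac34\log\big(\bar u\,\Psi(u_1)\big)=\tfrac38\log\alpha_1+O(1).$$
∎
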